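# Complete coverage by limited-range gradient ascent from random deployments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the continuous-time gradient ascent of the weighted volume covered by $n$ mobile agents with sensing radius $R$. The environment is a convex polytope or a ball in $\mathbb R^d$, $d\ge2$, with a positive Lipschitz density. The agents start at independent positions whose common density is bounded above and away from zero. We prove that, for small $R$ and $n\ge CR^{-d}$, the flow converges with high probability to a complete covering, and hence to a global maximum. This order of $n$ is optimal, and it is smaller by a logarithmic factor than what motionless agents need. In a planar disk with uniform density, failure has positive probability for every large $n$.

## Introduction

A simple way to deploy a mobile sensor network is to scatter the agents and let each one move toward the uncovered points at the rim of its sensing ball. Cortés, Martínez and Bullo [1] obtained this law as the gradient ascent for their *area problem*. They showed that it is spatially distributed over the limited-range Delaunay graph, and noted that an agent whose rim is covered by its neighbors has zero gradient. The convergence results for this law [1, 2] concern critical points, and do not say whether the environment ends up covered.

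Here we ask how many randomly scattered agents the law needs in order to close every hole. A volume count requires order $R^{-d}$ agents. Without motion, order $R^{-d}\log(1/R)$ agents are necessary and sufficient [3, 4]. Between these orders the initial deployment has many holes. An agent that moves into one hole may open another behind it and set further agents in motion, so local repairs might spread through the whole network.

Complete coverage is known to be achievable by other means. Wang, Srinivasan and Chua [5] remove the logarithm in the plane by matching agents to lattice points, with polylogarithmic travel in units of $R$. Bartolini et al. [6] give a dedicated distributed protocol. In numerical work on coverings, the uncovered area is handled by local methods with many random restarts [7]. We know of no earlier guarantee of complete coverage for the gradient law below the logarithmic threshold.

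We establish three results, for a convex polytope or a ball with a positive Lipschitz density.

1. A family of holes of small diameter, sharing no agent with other holes, satisfies an isoperimetric inequality in which the speeds of the surrounding agents replace the perimeter (Theorem 2.1).
2. Let the initial positions be independent, with a common density bounded above and away from zero. If $R$ is small and $nR^d$ exceeds a constant, the flow converges to a complete covering with high probability. The expected fraction of agents that move in a successful run is exponentially small in $nR^d$, and in the plane the uncovered area decays exponentially in time. Theorem 3.6 specifies the events on which these bounds hold.
3. In the unit disk with uniform density and $R\le1/10$, arbitrarily many agents can be trapped in a ring along the boundary, for an open set of initial conditions (Proposition 2.3). Thus "with high probability" cannot be replaced by "almost surely".

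The first result adapts the mass transportation proof of the isoperimetric inequality (see [8]) and is closely related to an inequality of Serre [9]. For the second we use Łojasiewicz's method of bounding the length of a gradient trajectory [10]. We also group the irregularities of the deployment by the cumulative merging of Ménard and Singh [11], with a stretched exponential in place of their power law.

Section 1 collects background material. Section 2 studies the gradient and the local maxima of the objective, and Section 3 contains the convergence analysis. Section 4 lists open questions. Two proofs are deferred to appendices.

## 1. Preliminaries

### 1.1. The area problem and its gradient flow

Let $d\ge2$ and $\theta=1-1/d$. We write $B_r(p)$ for a closed ball, $|V|$ for volume and $\sigma$ for surface measure. The environment $Q\subset\mathbb R^d$ is a closed ball or a convex polytope, and it contains a ball $B_{2r_0}(o)$ with $r_0>0$. The density $\phi$ is positive and Lipschitz on $Q$, and $\operatorname{vol}_\phi(V)=\int_V\phi$. We assume $0<R\le r_0$.

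A *configuration* is a tuple $P=(p_1,\dots,p_n)$ of distinct points of $\operatorname{int}Q$. The *uncovered set* and the *exposed rim* of agent $i$ are
$$
U(P)=\operatorname{int}Q\setminus\bigcup_jB_R(p_j),\qquad 
\Gamma_i(P)=\big(\partial B_R(p_i)\cap\operatorname{int}Q\big)\setminus\bigcup_{j\ne i}B_R(p_j).
$$
Note that $\Gamma_i\subset\partial U$. The area problem is to maximize $\mathcal H(P)=\operatorname{vol}_\phi(Q)-\operatorname{vol}_\phi(U(P))$, a continuous function on $Q^n$. With $\nu_i(q)=(q-p_i)/R$, its gradient flow is
$$
\dot p_i=F_i(P):=\int_{\Gamma_i(P)}\nu_i\,\phi\,d\sigma. \tag{1}
$$
Agent $i$ can evaluate $F_i$ from its neighbors in the $2R$-limited Delaunay graph. The following facts are essentially in [1, 2]; we include a short proof.

**Lemma 1.1.**

(i) *For continuous $g:Q\to\mathbb R$, the function $P\mapsto\int_{U(P)}g$ is continuously differentiable on the set of configurations. Its gradient in $p_i$ is $-\int_{\Gamma_i}\nu_i\,g\,d\sigma$.*

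(ii) *Equation (1) has a solution from every configuration, and every maximal solution exists for all $t\ge0$.*

*Proof.* Let $h$ be $g$ times the indicator of $\operatorname{int}Q\setminus\bigcup_{j\ne i}B_R(p_j)$. Then $\int_Ug=\int h-\int_{B_R(p_i)}h$, whose distributional gradient in $p_i$ is the stated integral. The sphere $\partial B_R(p_i)$ meets $\partial Q$ and the other spheres in $\sigma$-null sets. By dominated convergence the integral is continuous in $P$, which proves (i).

Local solutions exist by Peano's theorem. For $q\in\Gamma_i$, $j\neq i$, and any affine function $f$ that is nonnegative on $Q$,
$$
2(q-p_i)\cdot(p_i-p_j)\ge-\|p_i-p_j\|^2,\qquad (q-p_i)\cdot\nabla f\ge-f(p_i).
$$
Hence the distances between agents, and from the agents to $\partial Q$, decay at most exponentially. This proves (ii). ∎

All our statements apply to every solution of (1), so uniqueness will not be needed.

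### 1.2. Monotone maps with large divergence

A map $X:\mathbb R^d\to\mathbb R^d$ is *monotone* if $(X(q)-X(p))\cdot(q-p)\ge0$ for all $p,q$.

**Lemma 1.2.** *Let $V$ be a nonempty bounded open set and $\Omega$ a closed ball. There are smooth monotone maps $X_\varepsilon:\mathbb R^d\to\Omega$ with $\operatorname{div}X_\varepsilon\ge0$ and*
$$
\liminf_{\varepsilon\to0}\int_V\operatorname{div}X_\varepsilon\ge d\,|\Omega|^{1/d}|V|^\theta .
$$

*Proof.* By the theorems of Brenier [12] and McCann [13] (see also [8]), there is a convex function $\psi:\mathbb R^d\to\mathbb R$ with $\nabla\psi\in\Omega$ almost everywhere and $\det D^2\psi=|\Omega|/|V|$ almost everywhere on $V$. Here $D^2\psi$ is the absolutely continuous part of the Hessian. The arithmetic-geometric mean inequality gives $\Delta\psi\ge d(|\Omega|/|V|)^{1/d}\,1_V$ as measures. Take for $X_\varepsilon$ the mollifications of $\nabla\psi$. ∎

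## 2. Holes and local maxima in limited-range area optimization

Different parts of $\Gamma_i$ may cancel in (1), so a large exposed rim does not force agent $i$ to move. We show that the agents around a small family of holes cannot all be close to balance.

Call a pair $(V,I)$ *isolated* at $P$ if $V$ is a union of connected components of $U(P)$, and $I$ is a set of agents with $\Gamma_i\subset\partial V$ for $i\in I$ and $\Gamma_i\cap\partial V=\emptyset$ for $i\notin I$.

**Theorem 2.1.** *There are $\delta,c>0$, depending only on $Q$ and $\phi$, such that every isolated pair with $\operatorname{diam}V\le\delta$ satisfies*
$$
\sum_{i\in I}\|F_i(P)\|\ \ge\ c\,\operatorname{vol}_\phi(V)^\theta. \tag{2}
$$

*Proof.* We may assume $V\neq\emptyset$ and take $\delta\le r_0$. Fix $q_0\in V$, and let $\Omega=B_{r_0}(o-q_0)$ and $D=\operatorname{diam}Q$. For $q\in\overline V$ and $y\in\Omega$ we have $q+y\in B_{2r_0}(o)\subset Q$. Therefore $\|y\|\le D$, and $y$ has nonpositive inner product with the outward normals of $Q$ along $\partial V\cap\partial Q$.

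Let $X=X_\varepsilon$ be given by Lemma 1.2. The boundary of $V$ lies in finitely many spheres and hyperplanes. Up to a $\sigma$-null set, it consists of a part of $\partial Q$ and of the rims $\Gamma_i$, $i\in I$, where the outward normal of $V$ is $-\nu_i$. Monotonicity gives $X(q)\cdot\nu_i(q)\ge X(p_i)\cdot\nu_i(q)$ on $\Gamma_i$. By the divergence theorem,
$$
\int_V\operatorname{div}(\phi X)\le-\sum_{i\in I}\int_{\Gamma_i}X\cdot\nu_i\,\phi\,d\sigma\le-\sum_{i\in I}X(p_i)\cdot F_i\le D\sum_{i\in I}\|F_i\|.
$$
Let $\varepsilon\to0$ and use $|V|\le\delta|V|^\theta$ to obtain
$$
D\sum_{i\in I}\|F_i\|\ge\Big(d\,|\Omega|^{1/d}\min\phi-\delta D\operatorname{Lip}(\phi)\Big)|V|^\theta .
$$
The coefficient is positive for small $\delta$, and $|V|\ge\operatorname{vol}_\phi(V)/\max\phi$. ∎

**Remark 2.2.** Suppose $\phi=1$ and $\overline V\subset\operatorname{int}Q$. Add to $1_V\,\mathrm{Id}$ the tensors $\nu_i\otimes\nu_i$ carried by the segments $[p_i,q]$, integrated over $q\in\Gamma_i$, $i\in I$. The sum is positive semidefinite and has divergence $\sum_{i\in I}F_i\delta_{p_i}$. In this case (2) also follows, after mollification, from [9, Theorem 2.3]. •

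The restriction on the diameter cannot be dropped, however many agents there are. The next result is proved in Appendix A.

**Proposition 2.3.** *Let $Q$ be the unit disk in $\mathbb R^2$, $\phi=1$, $R\le1/10$ and $n\ge2\pi/R$. Then $\mathcal H$ has a local maximum such that no solution of (1) starting near it ever covers a point of $B_{1-2R}(0)$. Such solutions cover less than a fraction $4R$ of $Q$.*

## 3. Convergence of the gradient flow from random deployments

From now on the initial positions are independent, with a common probability density on $Q$ that lies between two positive constants. Constants may depend on $Q$, $\phi$ and these two bounds, but not on $n$ or $R$.

Except in the statement of Theorem 3.6, we measure length in units of $R$ and time in units of $R^{2-d}$. The sensing radius becomes $1$, and (1) and (2) keep their form. Inequality (2) now applies when $\operatorname{diam}V\le\delta/R$.

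### 3.1. Defects and clusters

Fix a maximal set $\mathcal X\subset Q$ of *sites* at mutual distances at least $1/4$. Let $\{W_x\}_{x\in\mathcal X}$ be the Voronoi partition of $Q$ that they generate, with ties broken in a fixed order. Then $W_x\subset B_{1/4}(x)$. Also $W_x\supset Q\cap\operatorname{int}B_{1/8}(x)$, whose volume is bounded below because $Q$ is convex.

Let $N_x$ be the number of agents that start in $W_x$. There are constants $c_0>0$ and $M\geq 2$ such that
$$
2\lambda\le\mathbb E N_x\le M\lambda,\qquad\text{where }\lambda:=c_0\,nR^d .
$$
In particular $\#\mathcal X\le n/(2\lambda)$. Define the *weight* of a site by
$$
w_x=1\ \text{ if }N_x<\lambda,\qquad w_x=\lfloor N_x/(3M\lambda)\rfloor\ \text{ otherwise}.
$$
A site of positive weight is a *defect*. Every site has $N_x\le3M\lambda(1+w_x)$, and every site that is not a defect has $N_x\ge\lambda$. The *mass* of a set of sites is its total weight.

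Let $\ell(m)=\exp(Km^{1/d})$. The constant $K\ge2$ will be fixed in Proposition 3.5. For now we require only that it be large enough for
$$
\sum_{j\ge1}j\,\frac{\ell(j/2)}{\ell(j)}\le\frac14. \tag{3}
$$
Start with the defects as singletons. As long as two current sets, of masses $m_1\le m_2$, are within distance $\ell(m_1)$, merge them and join a closest pair of their sites by a *link*. Choices are made by a fixed rule. The final sets are the *clusters*. By construction:

- two clusters of masses $m_1\le m_2$ are more than $\ell(m_1)$ apart;
- the links of a cluster of mass $m$ form a spanning tree of total length at most $m\,\ell(m/2)$.

The following estimate is proved in Appendix B.

**Lemma 3.1.** *There is $\lambda_0=\lambda_0(d,K)$ such that, for $\lambda\ge\lambda_0$, a given site belongs to a cluster of mass $m$ with probability at most $e^{-\lambda m/8}$.*

### 3.2. Zones of activity

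In this subsection and the next we fix an initial configuration and a solution of (1), and no randomness is involved. We use the time $s=t/\lambda$, and a dot now denotes $d/ds$. Let $U_s$ be the uncovered set at time $s$, and $L_i(s)$ the distance traveled by agent $i$ up to that time.

The *activation time* $s_x$ of a site is $0$ for a defect, and $\inf\{s:W_x\cap U_s\ne\emptyset\}$ otherwise. The site is *active* at all times $s\ge s_x$. Join two active sites if they are linked or at most $3$ apart. The connected components of this graph are the *zones* at time $s$. The graph grows with time and changes only finitely often.

For a zone $G$, let $\widehat G$ be its closed $5/4$-neighborhood. Different zones at the same time have disjoint neighborhoods. Set
$$
I(G)=\{i:p_i(0)\in\widehat G\},\qquad V(G,s)=U_s\cap\bigcup_{x\in G}W_x .
$$
The *deficit*, *size* and *speed* of $G$ are
$$
a=\operatorname{vol}_\phi(V(G,s)),\qquad 
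Z=\sum_{x\in G}w_x+\frac1\lambda\sum_{i\in I(G)}L_i^2,\qquad 
v=\Big(\lambda\sum_{i\in I(G)}\|F_i\|^2\Big)^{1/2}.
$$
Call $G$ *small* if $\operatorname{diam}G+1\le\delta/R$.

**Lemma 3.2.** *There is a constant $\kappa\ge1$, independent of $K$, for which the following hold.*

(i) *The zones at time $0$ are the clusters, and every zone contains a cluster. In particular $Z\ge1$.*

(ii) *$\#G\le4Z$, $\ \#I(G)\le\kappa\lambda Z$ and $a\le\kappa Z$.*

(iii) *At a positive activation time, the deficit and the size of a zone are the sums of the corresponding left limits for the preceding zones that it contains.*

(iv) *Between activation times, $\dot a=-v^2$ and $0\le\dot Z\le2\sqrt Z\,v$.*

(v) *If $G$ is small, then $a^\theta\le\kappa\sqrt Z\,v$.*

*Proof.* We begin with two observations.

(a) Suppose $x$ is not a defect and $s_x<\infty$. Since $\operatorname{diam}W_x\le1/2$, a point of $W_x$ can be uncovered only after every agent from $W_x$ has traveled $1/2$. These agents, at least $\lambda$ in number, therefore have $L_i(s_x)\ge1/2$. In particular $s_x>0$. Moreover $W_x\cap U_{s_x}=\emptyset$, because a point uncovered at time $s_x$ is also uncovered slightly earlier.

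(b) An agent with nonzero velocity has a nonempty exposed rim, so it is within $5/4$ of an active site. If $L_i(s)>0$, every point of the path $p_i([0,s])$ is a limit of points of that path at which the velocity is nonzero. Being connected, the path lies in $\widehat G$ for a single zone $G$ at time $s$. Consequently, for every agent and every zone $G$ at time $s$, we have $i\in I(G)$ if and only if $p_i(s)\in\widehat G$.

By (a), only defects are active at time $0$, and distinct clusters are more than $\ell(1)>3$ apart. By (a) and (b), any other active site is within $3/2$ of a site activated strictly earlier. This proves (i).

A defect of $G$ contributes at least $1$ to $Z$. By (a), the agents from any other cell of $G$ contribute at least $1/4$. Hence $\#G\le4Z$, and the bound on $a$ follows. Each agent of $I(G)$ starts in a cell $W_y$ with $\operatorname{dist}(y,G)\le3/2$. The number of such sites $y$ is at most a constant times $\#G$, and the defects among them belong to $G$. Summing $N_y\le3M\lambda(1+w_y)$ completes (ii).

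Newly activated cells carry no weight and, by (a), no deficit. An agent that has moved by an activation time had moved strictly before it, so by (b) it is already counted in exactly one preceding zone. This proves (iii).

The sets $V(G,s)$ partition $U_s$ and are at positive mutual distances. If $\Gamma_i$ meets $\partial V(G,s)$, then $p_i(s)\in\widehat G$. By (b), the pair $(V(G,s),I(G))$ is therefore isolated. Apply Lemma 1.1(i) to $g=\chi\phi$, where $\chi$ is continuous, equals $1$ on the cells of $G$, and vanishes on the cells of the other zones. Since $\dot p_i=\lambda F_i$, we get $\dot a=-v^2$. Also $\dot Z=2\sum_{I(G)}L_i\|F_i\|\le2\sqrt Z\,v$, which proves (iv).

Finally, if $G$ is small, Theorem 2.1 gives $c\,a^\theta\le(\#I(G)/\lambda)^{1/2}v$. With (ii), this gives (v) after enlarging $\kappa$. ∎

The *rank* of a zone is the largest mass of a cluster in it. We next show that the remaining clusters are sparse in the zone.

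**Lemma 3.3.** *Let $G$ be a zone of rank $m$ and size $Z$, and let $\mathcal C\subset G$ be a cluster of mass $m$. Let $k_j$ be the number of clusters of mass $j$ in $G\setminus\mathcal C$. Then*
$$
k_j\le48Z/\ell(j),\qquad\operatorname{diam}G\le24Z+m\,\ell(m/2).
$$

*Proof.* Choose a spanning forest of the graph on $G$ in which every tree contains exactly one site of $\mathcal C$, its root. Let $\Lambda$ be its total length. The forest uses no link of $\mathcal C$, so
$$
\Lambda\le3\,\#G+\sum_jk_j\,j\,\ell(j/2).
$$
Fix $j\le m$ and mark one site in each of the $k_j$ clusters of mass $j$. In any tree, the marked sites and the root are pairwise more than $\ell(j)$ apart. A walk around the tree visits all of them and uses each edge twice. Hence $k_j\,\ell(j)\le2\Lambda$.

Now (3) gives $\Lambda\le12Z+\Lambda/2$, so $\Lambda\le24Z$, and the bound on $k_j$ follows. The forest together with the links of $\mathcal C$ is connected, which bounds the diameter. ∎

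A zone whose size is moderate at a late time has almost no deficit. To state this, let $\gamma=2d/(2d-3)\in(1,4]$ and note that
$$
1+\frac1\gamma\ge2\theta\ge1,\qquad\frac{\gamma}{\gamma-1}=\frac{2d}3,\qquad\int_0^\infty(1+s)^{-\gamma\theta}ds=2d-3. \tag{4}
$$

**Lemma 3.4.** *If all zones at times before $s$ are small, then every zone at time $s$ satisfies*
$$
a\le\kappa_1Z^{13}(1+s)^{-\gamma},\qquad\text{where }\kappa_1=\kappa(4\kappa^2)^4 .
$$

*Proof.* Fix the zone $G$ and its size $Z$ at time $s$. For $u\le s$, let $\bar a(u)$ be the total deficit of the zones at time $u$ contained in $G$. By Lemma 3.2, the function $\bar a$ is continuous, and the sizes of these zones add up to at most $Z$. So there are at most $Z$ of them, and $\bar a\le\kappa Z$.

One of these zones has deficit at least $\bar a/Z$. Parts (iv) and (v) of Lemma 3.2 then give $\dot{\bar a}\le-\bar a^{2\theta}/(\kappa^2Z^3)$ between activation times. By (4), the function $y=\bar a/(\kappa Z)\le1$ satisfies
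$$
\dot y\le-\frac{y^{1+1/\gamma}}{\kappa^2Z^3}.
$$
Thus either $y(s)=0$, or $y(s)^{-1/\gamma}\ge1+s/(\gamma\kappa^2Z^3)\ge(1+s)/(\gamma\kappa^2Z^3)$. The claim follows since $\gamma\le4$. ∎

### 3.3. Confinement of the zones

A growing zone absorbs other zones, and their deficits feed further growth. The next result shows that this process stops, because the absorbed zones are sparse and those absorbed late have little deficit left.

**Proposition 3.5 (Confinement).** *There are constants $A$ and $K$ with the following property. Suppose that the mass $m$ of every cluster satisfies*
$$
24\exp(Am^{1/d})+m\,\ell(m/2)+1\le\delta/R. \tag{5}
$$
*Then, at all times, every zone is small and every zone of rank $m$ satisfies*
$$
Z\le\exp(Am^{1/d}). \tag{6}
$$
*Moreover, the solution has finite length and converges to a point $P^*\in Q^n$ whose sensing balls cover $Q$.*

*Proof.* Choose $A$ so that, for all $m\ge1$,
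$$
2(m+6d)^d\exp\big(9\kappa d^2(3\kappa m)^{1/d}\big)\le\exp(Am^{1/d}). \tag{7}
$$
Then choose $K\ge2$ satisfying (3) and
$$
48\kappa_1\sum_{j\ge1}\exp\big((13A-K)j^{1/d}\big)\le\frac1{8d}. \tag{8}
$$
By Lemma 3.3 and (5), a zone satisfying (6) is small.

*Claim.* Suppose that all zones before time $s_*$ are small, and that (6) holds before the last activation time in $[0,s_*]$. Then (6) holds at time $s_*$.

The claim yields (6) by induction over the activation times. Indeed, suppose (6) holds before one of them. The claim gives (6) at that time, so the new zones are small. They do not change until the next activation time, so the claim gives (6) on the whole intervening interval. The same applies after the last activation time.

We prove the claim in three steps.

*Step 1: the absorbed zones.* Take a zone of rank $m$ at time $s_*$ and a cluster $\mathcal C$ of mass $m$ in it. For $s\le s_*$, let $a(s)$, $Z(s)$, $v(s)$ refer to the zone containing $\mathcal C$. This zone absorbs finitely many other zones. For each of them, write $s'$ for the time of absorption and $a',Z'$ for the left limits of its deficit and size. Sums below run over the absorbed zones. Define
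$$
J(s)=\kappa_1\sum_{s'\le s}(Z')^{13},\qquad Y(s)=Z(s)-\sum_{s'\le s}Z',\qquad b(s)=\sum_{s<s'\le s_*}a',\qquad E=a+b .
$$
Thus $E$ is the present deficit plus the deficit still to be absorbed.

The absorbed zones are disjoint, do not contain $\mathcal C$, and satisfy (6). By Lemma 3.3, at most $48Z(s)/\ell(j)$ of those absorbed by time $s$ have rank $j$. Hence (8) gives $J\le Z/(8d)$. Since $Z-Y\le J$, we obtain
$$
Z\le2Y,\qquad J\le\frac{Y}{4d}. \tag{9}
$$
By Lemma 3.2, the functions $Y$ and $E$ are continuous, $Y(0)=m$, and between activation times
$$
\dot E=-v^2,\qquad0\le\dot Y\le3\sqrt Y\,v,\qquad a^\theta\le2\kappa\sqrt Y\,v. \tag{10}
$$
By Lemma 3.4,
$$
b(s)\le\int_{(s,s_*]}(1+u)^{-\gamma}\,dJ(u). \tag{11}
$$

*Step 2: the total deficit is of order $m$.* Since $\int_0^sv^2\le E(0)$, (10) gives $\sqrt{Y(s)}\le\sqrt m+\frac32\sqrt{sE(0)}$. Therefore
$$
Y(s)\le3\big(m+E(0)\big)(1+s).
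$$
Use Fubini's theorem in (11), and then (9) and (4):
$$
b(0)\le\gamma\int_0^\infty\frac{J(\min\{u,s_*\})}{(1+u)^{\gamma+1}}\,du\le\frac{3(m+E(0))}{4d}\cdot\frac{\gamma}{\gamma-1}=\frac{m+E(0)}2 .
$$
As $a(0)\le\kappa m$, we conclude that $E(0)\le3\kappa m$.

*Step 3: the size.* If $\sqrt Y\,v\le b^\theta$, then $\dot Y\le3b^\theta$. Otherwise $E^\theta\le a^\theta+b^\theta\le3\kappa\sqrt Y\,v$. In both cases
$$
\dot Y\le3b^\theta+9\kappa\,Y\,v^2E^{-\theta}.
$$
Here the last term is read as zero when $E=0$, since the zone then has no holes and $v=0$.

Put $Y_*=Y(s_*)\ge1$. By (9) and (11) we have $b(s)\le Y_*(1+s)^{-\gamma}$, so (4) gives $3\int_0^{s_*}b^\theta\le6d\,Y_*^\theta$. By (10), $\int_0^{s_*}v^2E^{-\theta}\le d\,E(0)^{1/d}$. Gronwall's inequality and Step 2 yield
$$
Y_*\le\big(m+6d\,Y_*^\theta\big)\exp\big(9\kappa d(3\kappa m)^{1/d}\big).
$$
Divide by $Y_*^\theta\geq 1$ and raise to the power $d$. Then (7) and $Z(s_*)\le2Y_*$ prove the claim.

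It remains to prove convergence. By (6) the lengths $L_i$ are bounded, so the solution has a limit $P^*$. By (6) and Lemma 3.4, all deficits tend to zero. Since $\mathcal H$ is continuous, the open set $U(P^*)$ has measure zero and is therefore empty. The closed sensing balls cover $\operatorname{int}Q$, and hence $Q$. ∎

### 3.4. Complete coverage

We can now state the main result, in the original units.

**Theorem 3.6 (Complete coverage).** *Let $Q$ and $\phi$ be as in Section 1.1. Let the initial positions be independent, with a common density on $Q$ lying between two positive constants. There are $c,C,R_0>0$, depending only on these data, such that the following hold whenever $R\le R_0$ and $nR^d\ge C$.*

(i) *On an event of probability at least $1-\exp\big(-c\,nR^d\log^d(1/R)\big)$, every solution of (1) converges to a point $P^*$ with $Q\subset\bigcup_iB_R(p_i^*)$.*

(ii) *On that event, the number of agents that ever move, and the total distance traveled divided by $R$, are bounded by a function of the initial positions whose expectation is at most $n\exp(-c\,nR^d)$.*

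(iii) *Let $T=\exp\big(C\log^{1/d}(1/R)\big)$. With probability at least $1-R^d$, no agent travels farther than $TR$ along any solution and, if $d=2$,*
$$
\operatorname{vol}_\phi\big(U(P(t))\big)\le e^{-t/T}\operatorname{vol}_\phi\big(U(P(0))\big)\qquad\text{for all }t\ge0 .
$$

*Proof.* The initial positions almost surely form a configuration. Fix $A$ and $K$ as in Proposition 3.5, and take $C$ so large that $\lambda\ge\max\{\lambda_0,8\}$. By Lemma 3.1, for every real $m>0$,
$$
\mathbb P(\text{some cluster has mass}>m)\le2\,\#\mathcal X\,e^{-\lambda m/8}\le c_0^{-1}R^{-d}e^{-\lambda m/8}. \tag{12}
$$
If $c_1>0$ and $R_0$ are small, (5) holds for all masses up to $m_*=c_1\log^d(1/R)$. Since $d\ge2$, the right side of (12) at $m=m_*$ is at most $e^{-\lambda m_*/16}$ for small $R$. Proposition 3.5 now gives (i).

For (ii), consider the zones after the last activation time. Every agent that moves belongs to some $I(G)$. By Lemma 3.2(ii), both $\#I(G)$ and $\sum_{I(G)}L_i\le(\#I(G)\,\lambda Z)^{1/2}$ are at most $\kappa\lambda Z$. By (6), the two quantities in (ii) are therefore bounded by the sum of $\kappa\lambda\exp(Am^{1/d})$ over all clusters, where $m$ is the mass. By Lemma 3.1, this sum has expectation at most
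$$
\kappa\lambda\,\#\mathcal X\sum_{m\ge1}e^{(A-\lambda/8)m}\le n\,e^{-\lambda/16},
$$
provided $C$ is large.

For (iii), take $m=24d\log(1/R)/\lambda$ in (12). For small $R$ we have $m\le m_*$, and the probability is at most $R^d$. Suppose no cluster has mass greater than $m$. If there is no cluster at all, there is never a zone and no agent moves.

Otherwise $m\ge1$, so $\lambda\le24d\log(1/R)$. By (6), every zone then satisfies $\kappa^2\lambda Z\le T$, provided $C$ is large. Hence $L_i\le\sqrt{\lambda Z}\le T$. If $d=2$, the unit of time $R^{2-d}$ equals one, and Lemma 3.2 gives
$$
\frac{da}{dt}=-\frac{v^2}\lambda\le-\frac a{\kappa^2\lambda Z}\le-\frac aT .
$$
Summing over the zones completes the proof. ∎

**Remark 3.7.** Every covering satisfies $n\,|B_R(0)|\ge|Q|$, so no control law can improve the condition $nR^d\ge C$ by more than a constant factor. Equivalently, sensing and communication ranges of order $n^{-1/d}$ suffice. A motionless random deployment requires a sensing range of order $(\log n/n)^{1/d}$ [4]. •

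## 4. Conclusions and future work

Although the area problem can have very poor local maxima for arbitrarily many agents, its gradient flow reaches a global maximum with high probability from a random deployment with a constant-factor surplus. Our proof gives a large constant and covers only continuous time. Open questions include (1) whether complete coverage has a sharp threshold in $nR^d$, (2) whether the factor $T$ in Theorem 3.6 can be made polylogarithmic, and (3) whether the discrete-time algorithms of [1] have the same guarantee.

## Appendix A. Proof of Proposition 2.3

Rescale so that the sensing radius is $1$ and $Q=B_r(0)$, with $r\ge10$ and $n\ge2\pi r$. Let $\Lambda(h)$ be the area common to two unit disks with centers at distance $h<2$. Let $\Pi(u)$ be the area of $B_1(p)\setminus Q$ when $\|p\|=u\in(r-1,r)$. Up to sign, their derivatives are the lengths of the common chords:
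$$
\Lambda'=-k,\quad\Lambda''=\frac hk,\quad\text{where }k=\sqrt{4-h^2};
$$
$$
\Pi'=2\sqrt{1-\xi^2},\quad\Pi''=\frac{4\xi(1+\xi/u)}{\Pi'},\quad\text{where }\xi=\frac{r^2-1-u^2}{2u}.
$$

*The ring.* Place the agents at the vertices of a regular $n$-gon of circumradius $u$ centered at the origin. Its side is $h=2u\sin(\pi/n)\le1$. As $u$ increases from $r-1$ to $\sqrt{r^2-1}$, the derivative $\Pi'$ increases from $0$ to $2$, while $0<kh/u\le2/9$. So we can fix $u$ in this open interval with
$$
\Pi'(u)=kh/u. \tag{13}
$$
Then $\xi>1/2$, and hence $\Pi''(u)\ge u/h$.

*The objective near the ring.* The Voronoi cell of $p_i$ in the plane is a sector with apex at the origin. The disk $B_1(p_i)$ misses both the origin and the opposite sector. Thus the bisectors with $p_{i-1}$ and $p_{i+1}$ cut two disjoint closed segments from the disk, and what remains misses all other bisectors.

The set $B_1(p_i)\setminus Q$ lies beyond $p_i$ and within distance $\Pi'/2\le h/9$ of the axis of the sector. Its closure is therefore interior to the sector.

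These properties persist under small perturbations. Let $u_i=\|p_i\|$, and let $\alpha_i$ be the angle from $p_i$ to $p_{i+1}$, so that $\sum_i\alpha_i=2\pi$. Near the ring,
$$
\mathcal H=n\pi-\sum_ig(u_i,u_{i+1},\alpha_i),\qquad g(u_1,u_2,\alpha)=\Lambda(h)+\tfrac12\Pi(u_1)+\tfrac12\Pi(u_2),
$$
where $h^2=(u_1-u_2)^2+4u_1u_2\sin^2(\alpha/2)$.

*Stability.* We check that the Hessian of $g$ at $(u,u,2\pi/n)$ is positive definite. The function $g(u+x,u-x,\alpha)$ is even in $x$, so $x$ decouples from $(u,\alpha)$. Its second derivative in $x$ is
$$
\Pi''-4k\cos^2(\alpha/2)/h\ge(u-8)/h>0 .
$$
At $x=0$, vary $(u,\alpha)$ in a nonzero direction $(\zeta,\beta)$. The first derivative of $h$ is $\eta=h\zeta/u+u\beta\cos(\alpha/2)$, and $(\zeta,\eta)\ne0$. The second derivative of $h$ is $2\zeta\beta\cos(\alpha/2)-h\beta^2/4\le2\zeta\eta/u$. Hence the second derivative of $g$ is at least
$$
\frac uh\,\zeta^2+\frac h2\,\eta^2-\frac4u\,|\zeta\eta|>0 .
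$$

By (13), the derivatives of $g$ in $u_1$ and $u_2$ vanish at $(u,u,2\pi/n)$. The terms linear in the $\alpha_i$ have a constant sum. So the ring is a strict local maximum of $\mathcal H$ modulo rotations.

Since $\mathcal H$ does not decrease along (1), solutions starting close to the ring satisfy $\|p_i\|>r-1$ for all $i$ and all times. They never cover a point of $B_{r-2}(0)$. ∎

## Appendix B. Proof of Lemma 3.1

*Prescribed weights.* Let $x_1,\dots,x_k$ be distinct sites and $j_1,\dots,j_k$ positive integers with sum $m$. We claim that
$$
\mathbb P(w_{x_l}=j_l\text{ for all }l)\le2^me^{-\lambda m/4}. \tag{14}
$$
On this event, each $l$ satisfies one of two alternatives: either $j_l=1$ and $N_{x_l}<\lambda$, or $N_{x_l}\ge3M\lambda j_l$. Fix the alternatives, in one of at most $2^m$ ways. The counts are multinomial, so for all real $\tau_l$,
$$
\mathbb E\exp\Big(\sum_l\tau_lN_{x_l}\Big)\le\exp\Big(\sum_l(e^{\tau_l}-1)\,\mathbb EN_{x_l}\Big).
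$$
Apply Markov's inequality with $\tau_l=-\log2$ in the first alternative and $\tau_l=1$ in the second. Index $l$ contributes a factor at most $(2/e)^\lambda$ or $e^{-M\lambda j_l}$, respectively. Both are at most $e^{-\lambda j_l/4}$, which proves (14).

*Lengths of links.* Consider the mergers that form a cluster of mass $m$. At a merger whose lighter set has mass $m_1$, charge $m_1^{-1/2}$ to each unit of mass in that set. Between two charges to the same unit, $m_1$ at least doubles. So each unit pays less than $\sum_{i\ge0}2^{-i/2}<4$, and the sum of $m_1^{1/d}\le m_1^{1/2}$ over all mergers is at most $4m$. It follows that
$$
\prod_{\text{links }\{y,z\}}\max\{1,\|y-z\|\}\le e^{4Km}. \tag{15}
$$

*Counting.* The number of rooted plane trees with positive integer vertex weights of total $m$ is at most $\sum_k4^{k-1}\binom{m-1}{k-1}\le5^m$. Since the sites are $1/4$-separated, there is $S=S(d)\ge1$ with
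$$
\sum_{z\in\mathcal X}\max\{1,\|y-z\|\}^{-d-1}\le S\qquad\text{for all }y\in\mathcal X .
$$
Fix a tree and consider the placements of its vertices in $\mathcal X$ with the root at the given site. Assign to each placement the product of $\max\{1,\|y-z\|\}^{-d-1}$ over its edges. These products sum to at most $S^m$. Hence at most $\big(Se^{4K(d+1)}\big)^m$ placements satisfy (15).

By (14), the probability in the lemma is at most $\big(10\,S\,e^{4K(d+1)}e^{-\lambda/4}\big)^m$. This is at most $e^{-\lambda m/8}$ for large $\lambda$. ∎
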